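\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lest}{\leq_{\mathrm{st}}}

\title{An exact diffusion for the eigenvalues of white Wishart matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a $p$-variate white Wishart matrix on $n$ degrees of freedom. As the dimensions grow, the limit laws of its extreme eigenvalues are known to be survival probabilities of one-dimensional diffusions. We show that no limit is needed. For every $n$ and $p$, the number of eigenvalues above $x$ is distributed as the number of extinctions of a Wright-Fisher diffusion started at time $\log x$. A companion diffusion counts the eigenvalues below $x$. Both results hold for every Dyson index $\beta>0$ and allow a spike in the covariance.

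We deduce that, for fixed $n-p$, two explicit multiples of the smallest eigenvalue converge monotonically to the hard edge law, one from each side. This bounds the relative error of all its percentiles at once. We also show that the marginal laws of the ordered eigenvalues are strictly totally positive of all orders.
\end{abstract}

\section{Introduction}

Let $X$ be an $n\times p$ data matrix with independent $N_p(0,\Sigma)$ rows, so that $A=X^TX\sim W_p(\Sigma,n)$. Tests of $\Sigma=I$ and rules for selecting principal components compare the ordered eigenvalues of $A$ with a threshold. Their calibration calls for the marginal laws of these eigenvalues in the white case $\Sigma=I$. Exact evaluations rest on Pfaffians, recursions or differential systems whose size grows with the dimension \citep{chiani,fk,hntt}. It is therefore common to use the Tracy-Widom approximation of \citet{johnstone}.

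\citet{ma08,ma12} showed that this approximation has error $O((n\wedge p)^{-2/3})$ when its constants are computed from $n-\frac12$ and $p-\frac12$. Higher order terms were studied by \citet{born24}. Ma also noticed that the logarithm is a distinguished change of variable. The correlation kernel has a simple integral representation in $\log x$, and on that scale the two ends of the spectrum can be treated alike. The transformation helped numerically for the smallest eigenvalue and not for the largest, and its role was left unexplained.

In a separate development, the limit laws were given a dynamical meaning. \citet{rrv} identified the Tracy-Widom distribution function at $s$ with the probability that a diffusion started at time $s$ never explodes. \citet{rr09} found such a diffusion at the hard edge, and \citet{bv} and \citet{rr17} showed that a spike in $\Sigma$ moves the starting point. In these works, continuous time arises from the row index of a large bidiagonal matrix, so the diffusions appear only as the dimension tends to infinity.

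This suggests a question about Ma's scale. Is $\log x$ the time of a diffusion that gives the \emph{finite sample} laws exactly? We show that it is. The dimensions enter only as two coefficients of the drift.

\medskip
\textit{Statement of the theoretical result.}
Let $\Sigma=\mathrm{diag}(\ell,1,\dots,1)$, so that $\ell=1$ is the white case. Let $\lambda_1>\dots>\lambda_r$ be the nonzero eigenvalues of $A$, and let $N(x)$ be the number of them exceeding $x$. Put $\delta=2$ for real data and $\delta=1$ for complex data. Consider the diffusion on $[0,1]$
\begin{equation}\label{eq:U}
dU_s=\bigl\{e^sU_s(1-U_s)-(n-\delta)(1-U_s)-pU_s\bigr\}ds+\sqrt{2\delta U_s(1-U_s)}\,dW_s,
\end{equation}
where $W$ is a standard Brownian motion. This is a Wright-Fisher equation with exponentially growing selection. We call a visit to $0$ an \emph{extinction}. In the \emph{upper cascade}, each extinction is followed at once by a restart from $1$, with $n$ and $p$ both lowered by one. The clock is not reset, and the cascade stops if $r$ extinctions have occurred.

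The companion diffusion lives on $[1,\infty)$ and runs the logarithmic clock backwards:
\begin{equation}\label{eq:V}
dV_s=\bigl\{xe^{-s}V_s(V_s-1)-(n-\delta)(V_s-1)+pV_s\bigr\}ds+\sqrt{2\delta V_s(V_s-1)}\,dW_s.
\end{equation}
In the \emph{lower cascade}, each explosion to $+\infty$ is followed by a restart from $1$, with $p$ lowered by one and $n$ unchanged. It stops if $p$ reaches zero.

\begin{theorem}\label{thm:main}
Let $x>0$.
\begin{enumerate}
\item[(a)] If $\ell\geq1$, then $N(x)$ is distributed as the number of extinctions of the upper cascade started from $1/\ell$ at time $\log x$. In particular, $P\{\lambda_1\leq x\}$ is the probability that \eqref{eq:U} never reaches $0$.
\item[(b)] If $\ell\leq1$ and $r=p$, then $p-N(x)$ is distributed as the number of explosions of the lower cascade started from $1/\ell$ at time $0$. In particular, $P\{\lambda_p>x\}$ is the probability that \eqref{eq:V} never explodes.
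\end{enumerate}
\end{theorem}

\begin{remark}
All our results are proved for the Laguerre $\beta$-ensembles with any $\beta>0$, where $\delta=2/\beta$; see Section~\ref{sec:model}. There is no parity condition, and $n=p$ is allowed. Theorem~\ref{thm:main} concerns one threshold at a time. It determines the law of each $\lambda_k$, and we make no claim about their joint law.
\end{remark}

\textit{Organization of the paper.}
Section~\ref{sec:stat} states the consequences of Theorem~\ref{thm:main} and discusses related work. Section~\ref{sec:rmt} sets up the model and derives the central equation \eqref{eq:central}. Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}, and its consequences in Section~\ref{sec:comp}. Two lemmas are proved in the Appendix.

\section{Statistical Implications and Discussion}\label{sec:stat}

Unless a spike is mentioned, $\ell=1$ in this section. We write $\lest$ for the usual stochastic order.

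\subsection{Quality of the hard edge approximation}

For nearly square matrices the relevant limit for $\lambda_p$ is the hard edge law. By \citet[Theorem 1]{rr09}, if $p\to\infty$ with $n-p>-1$ fixed, then $p\lambda_p$ converges in law to a variable $\Lambda$ depending only on $\beta$ and $n-p$. Define
\begin{equation}\label{eq:c}
\alpha=n-p+1-\delta,\qquad b=\frac{\alpha-1}{2},\qquad
c_{np}=(p+b)\Bigl(1+\frac bp\Bigr)^{1/(2b)},
\end{equation}
with $c_{np}=pe^{1/(2p)}$ if $b=0$. Statements about $c_{np}$ assume $p+b>0$, which is automatic when $\alpha\geq0$.

\begin{theorem}\label{thm:hard}
Fix $\beta>0$ and $n-p>-1$. If $\alpha\geq0$, then $p\lambda_p$ is stochastically nondecreasing in $p$, and $c_{np}\lambda_p$ is stochastically nonincreasing in $p$. Consequently, for every $p$,
\begin{equation}\label{eq:sandwich}
p\lambda_p\ \lest\ \Lambda\ \lest\ c_{np}\lambda_p .
\end{equation}
If $\alpha\leq0$, all these comparisons are reversed.
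\end{theorem}

\paragraph{Approximate percentiles.}
If $q$ is any percentile of $\Lambda$, the corresponding percentile of $\lambda_p$ lies between $q/p$ and $q/c_{np}$. The relative error is thus bounded uniformly over all levels, in both tails. For real $105\times100$ data, $c_{np}\approx102.005$, so every percentile is located to within about $2\%$.

For fixed $n-p$, one has $c_{np}=p+\alpha/2+\alpha/(8p)+O(p^{-2})$. For real data, $p+\alpha/2$ is the average of Ma's $n-\frac12$ and $p-\frac12$. It is also the multiplier shown by \citet{ft} to remove the $1/p$ term from the error when $\alpha/\delta$ is a nonnegative integer; see \citet{egp} and \citet{born16} for the complex case. Those results are expansions at a fixed level. Theorem~\ref{thm:hard} shows that changing this multiplier by $O(1/p)$ gives an inequality valid at every level and every $p$.

\paragraph{Square real matrices.}
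Here $\alpha=-1$ and $P\{\Lambda>y\}=e^{-y/2-\sqrt y}$ \citep{edelman}. For $p\geq2$ and all $x>0$ we obtain
\[
\exp\Bigl(-\frac{px}{2}-\sqrt{px}\Bigr)\leq P\{\lambda_p>x\}\leq\exp\Bigl(-\frac{cx}{2}-\sqrt{cx}\Bigr),\qquad c=\sqrt{p(p-1)}.
\]
This sharpens Edelman's bound $P\{\lambda_p\leq x\}\leq\sqrt{px}$ and supplies a matching bound in the other direction.

\subsection{Related statistical settings}

\paragraph{Counting eigenvalues above a threshold.}
For an i.i.d.\ sample, the probabilities that exactly $k$ points exceed $x$ are Bernstein polynomials in the distribution function. They form a totally positive kernel \citep{karlin}. This property survives the strong dependence among eigenvalues.

\begin{theorem}\label{thm:tp}
Let $r\geq k_1>\dots>k_q\geq0$ be integers.
\begin{enumerate}
\item[(a)] If $0<x_1<\dots<x_q$, then $\det\bigl[P\{N(x_i)=k_j\}\bigr]_{i,j=1}^q>0$.
\item[(b)] If $k_q\geq1$ and $I_1<\dots<I_q$ are disjoint compact intervals of positive length in $(0,\infty)$, then $\det\bigl[P\{\lambda_{k_j}\in I_i\}\bigr]_{i,j=1}^q>0$.
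\item[(c)] For spikes $\ell_1>\dots>\ell_q\geq1$ and any $x>0$, $\det\bigl[P_{\ell_i}\{N(x)=k_j\}\bigr]_{i,j=1}^q\geq0$.
\end{enumerate}
\end{theorem}

With $q=2$, the number of components retained by a threshold rule has monotone likelihood ratio in the noise level of a white model, and also in the strength of a spike. The higher orders give the variation diminishing property. For instance, for bounded $g$, the sequence $Eg(\lambda_1),\dots,Eg(\lambda_r)$ has no more sign changes than $g$.

\paragraph{Real versus complex data.}
The diffusion also compares different values of $\beta$.

\begin{corollary}\label{cor:beta}
Let $\lambda_k$ and $\bar\lambda_k$ come from white models with parameters $(\beta,n,p)$ and $(\bar\beta,\bar n,\bar p)$. If $\beta\leq\bar\beta$, $\beta n\geq\bar\beta\bar n$ and $\beta p\geq\bar\beta\bar p$, then $\bar\beta\bar\lambda_k\lest\beta\lambda_k$ for every $k\leq\bar r$.
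\end{corollary}

\citet{bas24,bas26} obtained comparisons of this kind for the largest eigenvalue and for sums of the top eigenvalues. Those quantities are monotone in the entries of the matrix model, whereas an individual $\lambda_k$ with $k\geq2$ is not. For the Tracy-Widom laws themselves, an ordering by rescaling is due to V.~Pedreira.

\subsection{Other issues}

\paragraph{Transformation.}
Writing $U=\sin^2(\Theta/2)$ turns \eqref{eq:U}, away from the endpoints, into
\[
d\Theta=\Bigl\{\frac{e^s}{2}\sin\Theta-\Bigl(n-\frac\delta2\Bigr)\cot\frac\Theta2-\Bigl(p-\frac\delta2\Bigr)\tan\frac\Theta2\Bigr\}ds+\sqrt{2\delta}\,dW .
\]
So $\log x$ is the clock in which the noise, on a fixed interval, has constant intensity. For $n,p>\delta/2$ the drift first acquires a zero when $e^s=(\sqrt{n-\delta/2}+\sqrt{p-\delta/2})^2$, which locates the upper edge. A formal expansion about this point gives the diffusion of \citet{rrv}. We neither prove nor use that limit.

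\paragraph{Earlier differential equations.}
For $\lambda_1$ and real data, equation \eqref{eq:central} below can also be obtained by setting $p-1$ arguments equal in the system of \citet{muirhead} for ${}_1F_1$ of matrix argument. That system is the basis of the numerical method of \citet{hntt}. Operators of this type occur as quantizations of Painlev\'e equations \citep{nagoya}, a connection stressed by \citet{rumanov} for the limit laws. As far as we know, the probabilistic solution at finite $n$ and $p$ is new, as are the restart rules that extend it to all eigenvalues.

\section{Random Matrix Theory}\label{sec:rmt}

\subsection{Restatement for general $\beta$}\label{sec:model}

Fix $\beta>0$ and put $\delta=2/\beta$. Let $\gamma_a$ denote the law of $\chi^2_{\beta a}/\beta$, which is gamma with shape $a/\delta$ and scale $\delta$. Call a pair $(n,p)$ of positive numbers \emph{admissible} if either $p$ is an integer and $n>p-1$, or $n$ is an integer and $p>n$. In the first case put $r=p$ and $m=2p-1$. In the second put $r=n$ and $m=2n$. The first $m$ terms of
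\[
(a_1,a_2,a_3,a_4,\dots)=(n,\ p-1,\ n-1,\ p-2,\ \dots)
\]
are then positive, and the next is zero. If $m\geq2$, deleting the first term leaves the sequence of the admissible pair $(p-1,n)$. If $m\geq3$, deleting two terms leaves that of $(n-1,p-1)$.

Let $c_j\sim\gamma_{a_j}$, $1\leq j\leq m$, be independent. Let $B$ be the upper bidiagonal matrix with $r$ rows whose entries $B_{11},B_{12},B_{22},B_{23},\dots$ are $\sqrt{\ell c_1},\sqrt{c_2},\dots,\sqrt{c_m}$. From now on, $\lambda_1>\dots>\lambda_r$ are the eigenvalues of $BB^T$. For $\beta=1,2$ and integer $n,p$, they have the law of the nonzero eigenvalues of the real or complex spiked Wishart matrix $A$ \citep{silverstein,de,bv}. For $\ell=1$ and $r=p$, their density is proportional to
\[
\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_i\lambda_i^{\beta(n-p+1)/2-1}e^{-\beta\lambda_i/2}
\]
\citep{de}. All statements above are to be read for this model. A model whose rank has been lowered to zero has no eigenvalues, and its count is $0$.

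\subsection{The counting function}

For $x>0$ and real $u$, let $K(x,u)$ be the symmetric tridiagonal matrix of order $m+1$ with diagonal $(u,1,\dots,1)$ and off-diagonal entries $\sqrt{c_j/x}$. Let $N^{n,p}(x,u)$ be its number of negative eigenvalues.

If $u=1/\ell>0$, multiplying the first row and column by $\sqrt\ell$ gives $I+x^{-1/2}\mathcal B$. Here $\mathcal B$ is $\left(\begin{smallmatrix}0&B\\B^T&0\end{smallmatrix}\right)$ with permuted indices, and its nonzero eigenvalues are $\pm\sqrt{\lambda_i}$. Hence $N^{n,p}(x,1/\ell)=N(x)$. Negative values of $u$ are needed for the induction below. Throughout, $x=e^t$, and for integer $k$ we define
\[
G^{n,p}_k(t,u)=P\{N^{n,p}(x,u)<k\}.
\]

\begin{lemma}\label{lem:reg}
The function $G=G_k^{n,p}$ is continuous on $\mathbb R^2$, nondecreasing in $u$, and smooth on $\{u\neq0\}$. There $G_t$ and $uG_u$ are bounded, and $uG_u\to0$ as $u\to0$. Moreover,
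\begin{equation}\label{eq:zero}
G^{n,p}_k(t,0)=G^{n-1,p-1}_{k-1}(t,1).
\end{equation}
\end{lemma}

\begin{proof}
At $u=0$, the leading $2\times2$ block of $K$ has negative determinant, and the $(2,2)$ entry of its inverse vanishes. Its Schur complement is therefore the remaining block of $K$, unchanged. Thus
\[
N^{n,p}(x,0)=1+N^{n-1,p-1}(x,1),
\]
where the last count is built from $c_3,\dots,c_m$. This gives \eqref{eq:zero}. For each $(x,u)$ the matrix $K$ is almost surely invertible, so $G$ is continuous. Since $K$ increases with $u$, so does $G$.

For $u\neq0$ the count depends only on the sign of $u$ and on $c_1/(x|u|),c_2/x,\dots,c_m/x$. So $G$ is the integral of a fixed indicator against gamma densities with rates $x|u|/\delta$ and $x/\delta$. It is smooth, and differentiating the densities gives
\[
\delta uG_u=E\bigl[(n-c_1)\one\{N^{n,p}(x,u)<k\}\bigr],\qquad
\delta G_t=\sum_jE\bigl[(a_j-c_j)\one\{N^{n,p}(x,u)<k\}\bigr].
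\]
Both are bounded. As $u\to0$ the count converges almost surely to $N^{n,p}(x,0)$, which is independent of $c_1$. Since $Ec_1=n$, we get $uG_u\to0$.
\end{proof}

\subsection{The central equation}

The space-time generator of \eqref{eq:U} is
\[
\LL_{n,p}F=F_t+(1-u)\bigl\{\delta(uF_u)_u+(xu-n)F_u\bigr\}-puF_u .
\]
With $t=\log x-s$, that of \eqref{eq:V} is $-\LL_{n,p}$. For a function $\phi$ of $z=xu$ alone,
\begin{equation}\label{eq:z}
\LL_{n,p}\phi=(1-p)z\phi'+(x-z)\bigl\{\delta(z\phi')'+(z-n)\phi'\bigr\}.
\end{equation}
In particular, for $\phi_a(z)=\int_0^zy^{a-1}e^{-y/\delta}dy$ with $a>0$,
\begin{equation}\label{eq:phi}
\LL_{n,p}\phi_a=\bigl\{(1-p)z+(\delta a-n)(x-z)\bigr\}\phi_a'(z).
\end{equation}

\begin{proposition}\label{prop:pde}
For every admissible pair and every integer $k$,
\begin{equation}\label{eq:central}
\boxed{\ \LL_{n,p}\,G^{n,p}_k(t,u)=0\qquad(u\neq0).\ }
\end{equation}
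\end{proposition}

\begin{proof}
We use induction on $m$. If $m=1$, then $p=1$. On $u<0$ the function $G=G_k^{n,1}$ is constant. On $u>0$ it is constant or equals $P\{c_1<xu\}$, a multiple of $\phi_{n/\delta}(xu)$. So \eqref{eq:phi} gives the claim.

Let $m\geq2$ and fix the sign of $u$. Write $c=c_1$ and $v=1-c/(xu)$. Taking the Schur complement of the first entry of $K$ gives
$N^{n,p}(x,u)=\one\{u<0\}+N^{p-1,n}(x,v)$. Hence
\[
G(t,u)=E\,H(t,v),\qquad H=G^{p-1,n}_{k-\one\{u<0\}}.
\]
Put $J=vH_v$, with $J=0$ at $v=0$. The induction hypothesis reads
\begin{equation}\label{eq:H}
H_t+(1-v)\bigl\{\delta J_v+xJ-(p-1)H_v\bigr\}-nJ=0\qquad(v\neq0).
\end{equation}

We use two identities for the gamma law:
\begin{align}
\delta u\,\partial_uEf(v)&=E[(n-c)f(v)],\label{eq:score}\\
\delta E[(1-v)f'(v)]&=E[(n-c)f(v)].\label{eq:stein}
\end{align}
The first comes from differentiating the density of $v$. It holds if $E|f(v)|<\infty$ for all $u$ of the given sign. The second is integration by parts in $c$. It holds if $f$ is bounded and locally absolutely continuous, and the left side converges absolutely.

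These conditions are met as follows, for fixed $t$. By Lemma~\ref{lem:reg}, $H$ is bounded, continuous, monotone and smooth off $0$. So it is absolutely continuous, with $H_v\in L^1(\mathbb R)$. The density of $v$ times $|1-v|$ is bounded, so $E|(1-v)H_v|<\infty$. Next, $J$ is bounded and continuous, and \eqref{eq:H} gives
\[
|(1-v)J_v|\leq C\bigl(1+|1-v|+|1-v|H_v\bigr).
\]
So $J$ is locally absolutely continuous and $E|(1-v)J_v|<\infty$.

Both identities with $f=H$ give $uG_u=E[(1-v)H_v]$. Now apply \eqref{eq:score} to $f=(1-v)H_v$, and use $c=xu(1-v)$:
\[
\delta(uG_u)_u=nG_u-xE[(1-v)^2H_v].
\]
Therefore
\[
\delta(uG_u)_u+(xu-n)G_u=xE[(1-v)J].
\]
The law of $v$ depends on $(t,u)$ only through $xu$, and $H_t$ is bounded, so $G_t=EH_t+uG_u$. Collecting terms and then using \eqref{eq:H},
\begin{align*}
\LL_{n,p}G&=E\bigl[H_t+(1-u)x(1-v)J-(p-1)(1-v)H_v\bigr]\\
&=E\bigl[(n-c)J-\delta(1-v)J_v\bigr].
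\end{align*}
This vanishes by \eqref{eq:stein} with $f=J$.
\end{proof}

\section{Proof}\label{sec:proof}

\subsection{Preliminaries}

The drifts in \eqref{eq:U} and \eqref{eq:V} are locally Lipschitz, and the noise coefficients are locally H\"older of order $\frac12$. So the equations have pathwise unique strong Markov solutions up to extinction or explosion \citep[Sections 5.2--5.4]{ks}. At the point $1$ the noise vanishes and the drifts are $-p$ and $p$, so that $U\leq1\leq V$. We write $T$ for the extinction or explosion time. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:paths}
Let $(n,p)$ be admissible.
\begin{enumerate}
\item[(a)] For \eqref{eq:U}, $\limsup_{s\to\infty}e^sU_s=\infty$ almost surely on $\{T=\infty\}$.
\item[(b)] For \eqref{eq:V}, $\liminf_{s\to\infty}e^{-s}V_s=0$ almost surely on $\{T=\infty\}$.
\item[(c)] If \eqref{eq:U} starts from $1$ at time $t$, then $P\{T<t+\varepsilon\}>0$ for all $\varepsilon>0$.
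\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:split}
Let $r=p$ and $x>0$. There are variables $\tilde N,S,\xi$, not depending on $u$, such that for each $u>0$, almost surely,
\[
N^{n,p}(x,u)=\tilde N+\one\{\xi>xu+S\}.
\]
Here $\tilde N$ has the law of $N^{n,p-1}(x,1)$, the variable $\xi\sim\gamma_{n-p+1}$ is independent of $(\tilde N,S)$, and $S\geq0$ on $\{\tilde N=p-1\}$.
\end{lemma}

By Lemma~\ref{lem:split} and Dini's theorem, when $r=p$,
\begin{equation}\label{eq:infty}
G^{n,p}_k(t,u)\to G^{n,p-1}_k(t,1)\quad\text{as }u\to\infty,\text{ locally uniformly in }t.
\end{equation}
Let $\lambda_i^0$ denote the eigenvalues at $\ell=1$. Then $\lambda_1\leq\ell\lambda_1^0$ for $\ell\geq1$, and $\lambda_p\geq\ell\lambda_p^0$ for $\ell\leq1$ and $r=p$. Consequently,
\begin{align}
P\{N^{n,p}(x,u)=0\}&\to1\quad\text{as }xu\to\infty\text{ with }0<u\leq1,\label{eq:top}\\
P\{N^{n,p}(x,u)=p\}&\to1\quad\text{as }xu\to0\text{ with }u\geq1\quad(r=p).\label{eq:bottom}
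\end{align}

\subsection{Proof of Theorem \ref{thm:main}(a)}\label{sec:upper}

We unfold the cascade into a continuous path in $[0,r]$. After exactly $j<r$ extinctions, put $R_s=j+1-U_s\in[j,j+1)$. After $r$ extinctions, put $R_s=r$. The total number of extinctions is $\NN=\lim_s\lfloor R_s\rfloor$. For $0\leq j<r$ and $0<u\leq1$ define
\[
\EE_k(s,\,j+1-u)=P\{N^{n-j,p-j}(e^s,u)=k-j\},
\]
and put $\EE_k(s,r)=\one\{k=r\}$. By Lemma~\ref{lem:reg}, and in particular \eqref{eq:zero}, $\EE_k$ is continuous on $\mathbb R\times[0,r]$.

By It\^o's formula and Proposition~\ref{prop:pde}, $\EE_k(s,R_s)$ is a local martingale between consecutive extinctions. It is bounded and continuous, and there are at most $r$ extinctions. So it is a martingale and converges almost surely.

We identify the limit. On $\{\NN=r\}$ it is $\one\{k=r\}$. On $\{\NN=j\}$ with $j<r$, Lemma~\ref{lem:paths}(a) provides times tending to infinity along which $e^sU_s\to\infty$. By \eqref{eq:top}, the martingale tends to $\one\{k=j\}$ along these times. Thus
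\begin{equation}\label{eq:limit}
\EE_k(s,R_s)\to\one\{\NN=k\}\quad\text{almost surely}.
\end{equation}
Taking expectations, $P\{\NN=k\}=\EE_k(\log x,1-1/\ell)=P\{N(x)=k\}$. \qed

\subsection{Proof of Theorem \ref{thm:main}(b)}

Let $t=\log x$. After exactly $j<p$ explosions, put $M_s=G_k^{n,p-j}(t-s,V_s)$. After $p$ explosions, put $M_s=\one\{0<k\}$. This is a local martingale between explosions by Proposition~\ref{prop:pde}, and it is continuous at explosions by \eqref{eq:infty}. Being bounded, it is a martingale.

Let $\NN$ now denote the total number of explosions. By Lemma~\ref{lem:paths}(b) and \eqref{eq:bottom}, the limit of $M_s$ is $\one\{p-\NN<k\}$. Hence $P\{N(x)<k\}=M_0=P\{p-\NN<k\}$ for every $k$. \qed

\section{Comparison Arguments}\label{sec:comp}

\subsection{Proof of Theorem \ref{thm:hard}}

We change variables from $(t,u)$ to $x$ and $\zeta=x(u-1)\geq0$. The generator of \eqref{eq:V} becomes
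\begin{equation}\label{eq:zeta}
-\LL_{n,p}=-x\partial_x+\zeta(\zeta+x)(\delta\partial_\zeta^2+\partial_\zeta)+(px-\alpha\zeta)\partial_\zeta .
\end{equation}
Take $\bar p>p$ and $\bar n-\bar p=n-p$, so that the two models share $\alpha$ and $b$. Let $\bar\lambda$ be the smallest eigenvalue of the larger white model, and set
\[
H(y,\eta)=P\{N^{\bar n,\bar p}(y,1+\eta/y)=\bar p\},\qquad \Pi=\delta H_{\eta\eta}+H_\eta .
\]
Then $H(y,0)=P\{\bar\lambda>y\}$, and Proposition~\ref{prop:pde} gives
\begin{equation}\label{eq:Hbar}
yH_y=\eta(\eta+y)\Pi+(\bar py-\alpha\eta)H_\eta .
\end{equation}

\paragraph{The sign of $\Pi$.}
Apply Lemma~\ref{lem:split} to the larger model. The density of $\xi$ is proportional to $\xi^{\alpha/\delta}e^{-\xi/\delta}$, so for some $C(y)>0$,
\[
-e^{\eta/\delta}H_\eta=C(y)\,E\bigl[\one\{\tilde N=\bar p-1\}\,e^{-S/\delta}(\eta+y+S)^{\alpha/\delta}\bigr].
\]
The $\eta$-derivative of the left side is $-e^{\eta/\delta}\Pi/\delta$. Hence $\Pi\leq0$ if $\alpha\geq0$, and $\Pi\geq0$ if $\alpha\leq0$. We treat $\alpha\geq0$. The other case follows by reversing each inequality that uses this sign.

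\paragraph{A family of test functions.}
For $\rho>0$ and $\theta\geq0$ with $\rho+\theta\leq1$, put $\Psi(x,\zeta)=H(\rho x,\zeta+\theta x)$. From \eqref{eq:zeta} and \eqref{eq:Hbar},
\begin{equation}\label{eq:defect}
-\LL_{n,p}\Psi=\bigl\{(1-\rho-2\theta)x\zeta-\theta(\theta+\rho)x^2\bigr\}\Pi+\bigl\{p-\bar p\rho+2b\theta\bigr\}xH_\eta .
\end{equation}
Evaluate $\Psi$ along the diffusion \eqref{eq:V} for $(n,p)$, started from $1$ and stopped at $T$. On $\{T<\infty\}$ it tends to $0$, by \eqref{eq:infty}. On $\{T=\infty\}$ it tends to $1$ along a sequence of times, by Lemma~\ref{lem:paths}(b) and \eqref{eq:bottom}, since $y+\eta\leq x+\zeta$. So whenever this bounded process is a submartingale or a supermartingale, its limit is $\one\{T=\infty\}$. By Theorem~\ref{thm:main}(b), that limit has mean $P\{\lambda_p>x\}$.

\paragraph{The multiplier $p$.}
Take $\theta=0$ and $\rho=p/\bar p$. Then \eqref{eq:defect} equals $(1-\rho)x\zeta\Pi\leq0$, and we have a supermartingale. Therefore
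\[
P\{\lambda_p>x\}\leq\Psi(x,0)=P\{\bar\lambda>px/\bar p\},
\]
that is, $p\lambda_p\lest\bar p\bar\lambda$.

\paragraph{The multiplier $c_{np}$.}
Take $\rho=(p+b)/(\bar p+b)$ and $\theta=(1-\rho)/2$. The coefficient of $H_\eta$ in \eqref{eq:defect} again vanishes, and what remains is $-\frac14(1-\rho^2)x^2\Pi\geq0$. We now have a submartingale, so
\begin{equation}\label{eq:half}
P\{\lambda_p>x\}\geq H(\rho x,\theta x).
\end{equation}
It remains to move back to $\eta=0$. Put $y_*=xc_{np}/c_{\bar n\bar p}$. By \eqref{eq:c},
\[
\frac{y_*}{\rho x}=\Bigl(\frac{1+b/p}{1+b/\bar p}\Bigr)^{1/(2b)}=\Bigl(\frac{\bar p\rho}{p}\Bigr)^{1/(2b)}>1 .
\]
For $\rho x\leq y\leq y_*$, let $\eta(y)=\bar py^\alpha\int_y^{y_*}w^{-\alpha}dw\geq0$. Then $\eta(y_*)=0$. Since $\alpha-1=2b$ and $\bar p\rho-p=2b\theta$,
\[
\eta(\rho x)=\frac{\bar p\rho x}{2b}\Bigl(1-\frac{p}{\bar p\rho}\Bigr)=\theta x .
\]
For $b=0$, the last two displays are read as limits. Now $y\eta'(y)=\alpha\eta-\bar py$, so \eqref{eq:Hbar} gives
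\[
y\frac{d}{dy}H(y,\eta(y))=\eta(\eta+y)\Pi\leq0 .
\]
Hence $H(\rho x,\theta x)\geq H(y_*,0)=P\{\bar\lambda>y_*\}$. Together with \eqref{eq:half}, this is $c_{\bar n\bar p}\bar\lambda\lest c_{np}\lambda_p$.

Finally, as $\bar p\to\infty$, both $\bar p\bar\lambda$ and $c_{\bar n\bar p}\bar\lambda$ converge in law to $\Lambda$. Stochastic order is preserved under weak limits, which gives \eqref{eq:sandwich}. \qed

\subsection{Proof of Theorem \ref{thm:tp}}

We apply the idea of \citet{km} to the unfolded paths of Section~\ref{sec:upper}.

\paragraph{Parts (a) and (c).}
Let $R^1,\dots,R^q$ be independent unfolded cascades, with extinction counts $\NN^i$. For (a), start $R^i$ from $0$ at time $t_i=\log x_i$. For (c), start it from $1-1/\ell_i$ at time $t_i=\log x$. The determinant
\[
\Delta_s=\det\bigl[\EE_{k_j}(s\vee t_i,R^i_{s\vee t_i})\bigr]_{i,j=1}^q,\qquad s\geq t_1,
\]
is a signed sum of products of independent bounded martingales, and so is a martingale. Its initial value is the determinant in the theorem.

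Let $\tau$ be the first time at which two paths that have both started coincide. If $\tau<\infty$, two rows agree and $\Delta_\tau=0$. If $\tau=\infty$, continuity keeps the paths in their initial order, so $\NN^1\geq\dots\geq\NN^q$. Only the identity permutation can then contribute to the limit $\det[\one\{\NN^i=k_j\}]$ given by \eqref{eq:limit}. Optional stopping yields
\begin{equation}\label{eq:km}
\Delta_{t_1}=P\{\tau=\infty,\ \NN^i=k_i\text{ for all }i\}\geq0 .
\end{equation}
This proves (c).

For strictness in (a), let $A_i$ be the event that $\NN^i=k_i$ and, if $i<q$, that all these extinctions occur before $t_{i+1}$. By Lemma~\ref{lem:paths}(c), the first $k_i$ extinctions can occur that quickly. By Theorem~\ref{thm:main}(a), with positive probability no further one follows. So $P(A_i)>0$. On $\bigcap_iA_i$, for $i<j$ and $s\geq t_j$,
\[
R^i_s\geq k_i\geq k_j+1>R^j_s ,
\]
and hence $\tau=\infty$. Thus \eqref{eq:km} is at least $\prod_iP(A_i)>0$.

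\paragraph{Part (b).}
Choose $y_0>y_1>\dots>y_L>0$ containing the endpoints of the intervals. By (a), all minors of $[P\{N(y_i)=k\}]$, with $0\leq i\leq L$ and $0\leq k\leq r$, are positive. The triangular matrix $[\one\{k\geq j\}]$ has nonnegative minors, and its principal minors equal one. By the Cauchy-Binet formula, all minors of $Q=[P\{N(y_i)\geq j\}]$ are positive.

Column $0$ of $Q$ consists of ones. In a minor that contains this column and has consecutive rows, take differences of consecutive rows and expand along the column. It follows that every minor with consecutive rows of
\[
\bigl[P\{y_i<\lambda_j\leq y_{i-1}\}\bigr],\qquad1\leq i\leq L,\quad1\leq j\leq r,
\]
is positive. Fekete's criterion states that if all minors with consecutive rows and columns are positive, then so are all minors \citep[Chapter 2]{karlin}. We may take the $y_i$ to be exactly the endpoints. The determinant in (b) is then one of these minors, with rows and columns both reversed. \qed

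\subsection{Proof of Corollary \ref{cor:beta}}

Apply Theorem~\ref{thm:main}(a) with $x=y/\beta$, and put $s=\log x+\beta\sigma/2$. After $j$ extinctions the cascade obeys
\[
dU=\tfrac12\bigl\{ye^{\beta\sigma/2}U(1-U)-(\beta(n-j)-2)(1-U)-\beta(p-j)U\bigr\}d\sigma+\sqrt{2U(1-U)}\,dW_\sigma .
\]
The noise no longer depends on the parameters. Under the hypotheses, $r\geq\bar r$, and for each $j$ and $\sigma\geq0$ this drift is at most that of the barred model.

Drive both cascades by the same Brownian motion, and let $T_j$ and $\bar T_j$ be their extinction times, with $T_0=\bar T_0=0$. Suppose $T_j\leq\bar T_j<\infty$. At time $\bar T_j$, either the unbarred cascade has already had $j+1$ extinctions, or it has had $j$ and $U\leq1=\bar U$. In the second case the comparison theorem \citep[Proposition 5.2.18]{ks} keeps $U\leq\bar U$ until the next extinction. Either way $T_{j+1}\leq\bar T_{j+1}$. Hence
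\[
P\{\bar\beta\bar\lambda_k>y\}=P\{\bar T_k<\infty\}\leq P\{T_k<\infty\}=P\{\beta\lambda_k>y\}.\qquad\qed
\]

\appendix
\section{Technical Details}

\subsection{Proof of Lemma \ref{lem:paths}}

(a) Take $a=\min\{1,n/(2\delta)\}$ and $M>0$. Then $\phi_a$ is bounded, $\phi_a'$ is bounded below on $(0,M]$, and $\delta a-n<0$. By \eqref{eq:phi}, $\LL_{n,p}\phi_a\leq-1$ for $0<z\leq M$ once $x$ is large. Let $s_0$ be any large integer. By It\^o's formula, on $\{T>s_0\}$ the time after $s_0$ that $e^sU_s$ takes to leave $(0,M)$ has mean at most $\sup\phi_a$. So on $\{T=\infty\}$, almost surely $e^sU_s\geq M$ at arbitrarily late times. Let $M\to\infty$.

(b) Take $a=(n+1)/\delta$, $M=2\delta(a+1)$ and
\[
\psi(z)=\int_0^zy^{a-1}(1+y/M)^{-a-1}dy .
\]
This function is bounded, $\psi'(z)$ is of order $z^{-2}$ at infinity, and
\[
\delta(z\psi')'+(z-n)\psi'=\Bigl\{1+z-\frac{\delta(a+1)z}{M+z}\Bigr\}\psi'\geq\Bigl(1+\frac z2\Bigr)\psi' .
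\]
Since $p\geq1$, \eqref{eq:z} gives $-\LL_{n,p}\psi\geq\frac z2(1+\frac z2)\psi'$ whenever $x\leq z/2$. For each $\varepsilon>0$, this is bounded below by a positive constant on $\{z\geq\varepsilon,\ x\leq\varepsilon/2\}$. As in (a), after any late time the process $xe^{-s}V_s$ almost surely either explodes or falls below $\varepsilon$. Let $\varepsilon\to0$.

(c) Take $a$ as in (a). By \eqref{eq:phi}, there are $\kappa>0$ and $u_1\in(0,1)$ such that $\LL_{n,p}\phi_a\leq-\kappa$ on $[t,t+\varepsilon]\times(0,u_1]$. Start from $u_0<u_1$ at a time before $t+\varepsilon/2$. By optional stopping, the probability of reaching $u_1$, or of remaining in $(0,u_1)$ for time $\varepsilon/3$, is at most a constant times $\phi_a(e^{t+\varepsilon}u_0)$. Fix $u_0$ so small that this is less than one. Extinction within time $\varepsilon/3$ then has positive probability.

The process started from $1$ enters $(0,1)$ immediately, because its drift at $1$ is $-p$. On compact subintervals of $(0,1)$ its coefficients are smooth and its noise is nondegenerate. So it reaches $u_0$ before $t+\varepsilon/2$ with positive probability. \qed

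\subsection{Proof of Lemma \ref{lem:split}}

For $p=1$, take $\tilde N=S=0$ and $\xi=c_1$. For $p\geq2$ we combine plane rotations with the beta-gamma algebra, a device used for example by \citet{el}.

Start from $B$ with $\ell=1$. For $i=p-1,\dots,1$, rotate rows $i$ and $p$ so as to annihilate the entry $(p,i+1)$. Before step $i$, this is the only nonzero entry of row $p$, and its square has law $\gamma_{n-p+1}$. The squares at $(i,i+1)$ and $(i,i)$ have laws $\gamma_{p-i}$ and $\gamma_{n-i+1}$, and all squares in the matrix are independent.

The rotation places the sum of the first two squares at $(i,i+1)$. It divides the third between $(i,i)$ and $(p,i)$ in the proportions of the two summands. These proportions are beta distributed and independent of the sum, and $(p-i)+(n-p+1)=n-i+1$. So the new squares at $(i,i+1)$, $(i,i)$ and $(p,i)$ are independent, with laws $\gamma_{n-i+1}$, $\gamma_{p-i}$ and $\gamma_{n-p+1}$.

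At the end, the first column is $w=(\tilde\xi^{1/2},0,\dots,0,\pm\xi^{1/2})^T$, with $\tilde\xi\sim\gamma_{p-1}$ and $\xi\sim\gamma_{n-p+1}$. The other columns form a square matrix $C$ above a zero row, and $C^T$ is the white bidiagonal model for $(n,p-1)$. The three objects $\xi$, $\tilde\xi$ and $C$ are independent. The rotations do not involve the first column in their definition. So for any $\ell$, the matrix $BB^T$ is orthogonally similar to $\Gamma+\ell ww^T$, where $\Gamma=\mathrm{diag}(CC^T,0)$.

Let $\tilde N$ be the number of eigenvalues of $CC^T$ above $x$. By interlacing, the rank one term raises this count by zero or one. It raises it exactly when
\[
\frac{\det(xI-\Gamma-\ell ww^T)}{\det(xI-\Gamma)}=1-\ell\,w^T(xI-\Gamma)^{-1}w<0 .
\]
With $u=1/\ell$, this condition reads $\xi>xu+S$, where $S=x\tilde\xi\,[(CC^T-xI)^{-1}]_{11}$. If $\tilde N=p-1$, then $CC^T-xI$ is positive definite and $S\geq0$. \qed

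\end{document}
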